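# Covering the whole central path by Levenberg-Marquardt trajectories for convex polynomial objectives on polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Behling, Gonzaga and Haeser proved that, for a convex objective on a bounded polyhedron, the primal-dual Levenberg-Marquardt (L-M) trajectory issued from the analytic center is near the central path when the parameter $\mu$ is large. We extend this relationship to every $\mu>0$ when the objective is a polynomial of degree at most $D$ that is convex on $\mathbb R^n$. The weights in the L-M penalty are allowed to be powers of $\mu$. Whatever the coefficients of the problem, $2^{O(n+D)}$ such trajectories stay in a fixed Euclidean neighborhood of the central path and together lead from the analytic center to an optimal solution. The exponents $0,1,\frac12,\frac14,\dots,\frac1D$ suffice, and each of them is needed. A restart rule produces the covering. For fixed degree, it uses polynomially many trajectories when the objective is separable and the constraint matrix is totally unimodular. In general, exponential growth in $n$ is unavoidable, and for $C^\infty$ convex objectives there may be no finite covering. Our bounds count trajectories, not arithmetic operations.

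Keywords: central path, Levenberg-Marquardt, primal-dual, interior points, convex polynomials, trust region

Classification code: 90C25; 90C51.

## 1 Introduction

We ask how much of the central path of the problem

$$
\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&Ax=b\\ &x\ge0\end{array}\tag{1}
$$

can be traced by Levenberg-Marquardt trajectories. Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, and the feasible set $\Omega$ is bounded and contains a positive vector. We write $\chi$ for its analytic center and $f^*$ for the optimal value. Let $\mathcal K:=\ker A$ and $r:=\dim\mathcal K$. Leaving aside the case of a single feasible point, $1\le r\le n-1$.

The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. Products, quotients, powers and scalar functions of vectors act componentwise.

**The trajectories.** Two penalizations of $f$ will be compared.

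(a) The logarithmic barrier gives the central path
$$x(\mu):=\operatorname{argmin}\Big\{f(x)-\mu\sum_i\log x_i\ \Big|\ Ax=b,\ x>0\Big\}.$$

(b) A weight vector $w>0$ gives the L-M point
$$x_{LM}(w,\mu):=\operatorname{argmin}\Big\{f(x)+\frac\mu2\Big\|\frac xw-2e\Big\|^2\ \Big|\ Ax=b\Big\}.\tag{2}$$
An *L-M trajectory with exponent* $a\in\mathbb R^n$ is a curve $\mu\mapsto x_{LM}(c\mu^a,\mu)$, where $c>0$ and $c\mu^a:=(c_i\mu^{a_i})_i$.

Since $1/\chi\perp\mathcal K$, the choice $c=\chi$, $a=0$ is the trajectory of Behling, Gonzaga and Haeser [3], who scale the problem so that $\chi=e$. Their main theorem supplies this trajectory with a dual part and shows that it is tangent to the central path at $\chi$. It also shows that, for large $\mu$, the trajectory consists of well centered interior primal-dual points. For small $\mu$ it usually leaves $\Omega$.

Our aim is to remove the restriction to large $\mu$. Suppose that $f$ is a convex polynomial of degree at most $D$, with $D\ge2$ even, and let
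$$\mathcal E:=\{0,1\}\cup\{1/2,1/4,\dots,1/D\}.$$
Theorem 2 shows that, for $0<\rho\le1/100$, the whole range $\mu>0$ is covered by at most
$$C^D\,n^{9/2}\,4^n\,\rho^{-1/2}\log(n/\rho)$$
trajectories with exponents in $\mathcal E^n$, each staying in the Euclidean neighborhood of radius $\rho$. Here and below, $C$ is an absolute constant that may change between occurrences. The first trajectory is the one in [3], and the last converges to an optimal solution.

The closest global results concern linear programming. Vavasis and Ye [15] split the central path into short curved and long straight parts. Allamigeon, Dadush, Loho, Natura and Végh [2] traverse it in $O(2^nn^{1.5}\log n)$ steps regardless of the data; see also [7]. Exponentially many straight steps can be necessary [1]. We borrow the splitting from [15] and the comparison with a "max central path" from [2]. For linear $f$, the bound of [2] is sharper than ours.

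For nonlinear objectives, the paths of monotone linear complementarity problems are analytic in $\sqrt\mu$ at zero [13], while general smooth convex data can produce very irregular paths [8]. We know of no coefficient-free description of the entire path for convex polynomials of arbitrary degree. The main tool is Lemma 3, which shows that the level sets of such a polynomial change shape in few phases. It can be viewed as a counterpart, uniform over all scales, of Schulz's local normal form [12].

Section 2 describes an application and Section 3 collects basic facts. Section 4 contains the auxiliary results and the two theorems. Section 5 gives the restart scheme, which proves Theorem 2. Section 6 shows what cannot be improved.

## 2 Trust region subproblems

The application in [3] is the box-constrained subproblem
$$\text{minimize}\{\mathsf m(p)\mid \bar Ap=0,\ -\bar u\le p\le\bar u\},\qquad \bar u>0,\tag{3}$$
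with a convex quadratic model $\mathsf m$. In the variables $x=(\bar u+p,\bar u-p)$ it has the form (1), and $\chi=(\bar u,\bar u)$ is known in advance. Our results allow any convex polynomial model. An example is the regularized third-order Taylor model of a convex function, which is a convex quartic when the regularization is large enough [9].

An *elementary vector* of a subspace is a nonzero vector of minimal support. The *circuit imbalance* $\kappa_A$ is the largest ratio $|v_i/v_l|$ between nonzero entries of an elementary vector $v$ of $\mathcal K$ (see [6]). It equals $1$ for totally unimodular matrices. For (3), $\mathcal K=\{(v,-v)\mid\bar Av=0\}$, so $\kappa_A=\kappa_{\bar A}$. Section 5.1 bounds the number of trajectories in terms of this quantity when the model is close to separable.

## 3 Preliminaries

We always write $\lambda=\log\mu$, and likewise $\lambda'=\log\mu'$, $\lambda_k=\log\mu_k$, and so on. Two nonnegative quantities are *within a factor* $K$ if each is at most $K$ times the other. Define
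$$\mathcal G:=\{(x,s)\mid Ax=b,\ \nabla f(x)-s\perp\mathcal K\}.$$
Its positive elements are the interior feasible primal-dual points. By convexity, for $(x,s),(x',s')\in\mathcal G$ and $Ay=b$,
$$f(y)\ge f(x)+s^\top(y-x),\qquad (x-x')^\top(s-s')\ge0.\tag{4}$$
Fix an optimal $x^*$ and a multiplier $s^*\ge0$ with $(x^*,s^*)\in\mathcal G$ and $x^*s^*=0$.

### 3.1 The central path

With $s(\mu):=\mu/x(\mu)$ we have $(x(\mu),s(\mu))\in\mathcal G$. Following [2], let
$$X_i(\mu):=\max\{y_i\mid y\in\Omega,\ f(y)\le f^*+\mu\}.$$

**Lemma 1** *For all $\mu,\mu'>0$:*

(i) *$\|\log x(\mu')-\log x(\mu)-(\lambda'-\lambda)a\|\le\sqrt n\,|\lambda'-\lambda|$ for every $a\in[0,1]^n$;*

(ii) *$f(x(\mu))\le f^*+n\mu$ and $X_i(\mu)/(n+1)\le x_i(\mu)\le nX_i(\mu)$. In particular, $x^*\le(n+1)x(\mu)$.*

**Proof:** Put $\delta=\lambda'-\lambda$ and $z=\log x(\mu')-\log x(\mu)-\frac\delta2e$. The second inequality in (4), divided by $2\sqrt{\mu\mu'}$, reads $\sum_i\cosh z_i\le n\cosh(\delta/2)$. Since $t\mapsto\cosh\sqrt t$ is convex and increasing, $\|z\|\le\sqrt n|\delta|/2$. Now (i) follows from $\|a-e/2\|\le\sqrt n/2$.

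For $y\in\Omega$, (4) gives $0\le s(\mu)^\top y\le n\mu+f(y)-f(x(\mu))$. Taking $y=x^*$ bounds $f(x(\mu))$. Taking $y$ to attain $X_i(\mu)$ gives $X_i(\mu)\le(n+1)x_i(\mu)$. Finally, $x^*+(x(\mu)-x^*)/n$ is admissible in the definition of $X_i(\mu)$, so $x_i(\mu)\le nX_i(\mu)$. $\square$

### 3.2 Neighborhoods and monomial intervals

As in [3], proximity is measured by $\sigma(x,s,\mu):=\|xs/\mu-e\|$. The neighborhood $\mathcal N_2(\rho)$ consists of the triples with $(x,s)\in\mathcal G$, $x,s>0$ and $\sigma\le\rho$. From now on $0<\rho\le1/100$.

We use a coarse and a fine notion of monomial behavior. Let $I$ be a compact interval of values of $\lambda$.

- $I$ is *$K$-monomial* if, for some $c>0$ and $a\in\mathcal E^n$, each $x_i(\mu)$ is within a factor $K$ of $c_i\mu^{a_i}$ on $I$.
- $I$ is *quiet* if, for some $a\in\mathcal E^n$, any two values of $\log x(\mu)-\lambda a$ on $I$ are at distance at most $\sqrt\rho/2$.

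Let $N(K)$ be the least number such that every compact interval is covered by that many $K$-monomial intervals, or $\infty$ if there is no such number.

### 3.3 Primal-dual L-M points

We attach to (2) the relative displacement and the dual vector
$$d:=\frac{x_{LM}(w,\mu)}w-e,\qquad s_{LM}(w,\mu):=\frac{\mu(e-d)}w .$$
For $w=\chi=e$ this is the dual vector of [3]. By strong convexity, the L-M point is unique and depends continuously on $(w,\mu)$. We abbreviate $\sigma(x_{LM},s_{LM},\mu)$ to $\sigma_{LM}(w,\mu)$.

## 4 Primal-dual relations for all values of the parameter

### 4.1 Auxiliary results

In this subsection $f$ is a convex polynomial of degree at most $D$. Let
$$q:=\operatorname{lcm}(2,4,\dots,D),\qquad M:=D\cdot17^D.$$
Then $\mathcal E\subset\frac1q\mathbb Z$, and $q\le C^D$ by Chebyshev's estimate for $\operatorname{lcm}(1,\dots,D)$. We need two standard facts.

**(F1)** If a real polynomial of degree at most $m\ge1$ has absolute value at most $1$ on $[0,1]$, or on $[1,2]$, then the absolute values of its coefficients add up to at most $17^m$. Indeed, Lagrange interpolation at $m+1$ equally spaced nodes gives the bound $\sum_j(3m)^m/(j!(m-j)!)=(6m)^m/m!$.

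**(F2)** Every vector of an $r$-dimensional subspace is a sum of at most $r$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of the vector. Elementary vectors with equal supports are proportional [11].

Let $B(h):=f(x^*+h)-f^*-\nabla f(x^*)^\top h$, and let $B_k$ be its homogeneous part of degree $k$. Then $B$ is convex and nonnegative, and
$$f(x^*+h)-f^*=s^{*\top}h+B(h)\qquad(h\in\mathcal K).\tag{5}$$
If $x^*+h\in\Omega$, every product $s_l^*h_l$ is nonnegative. Define
$$\beta_\lambda(h):=\max_{k=2,4,\dots,D}\big(|B_k(h)|/\mu\big)^{1/k}.$$
The next estimate is essentially due to Bruna, Nagel and Wainger [4].

**Lemma 2** *$B(h)$ is within a factor $M$ of $\max_{k\text{ even}}|B_k(h)|$, and $\beta_\lambda$ is within a factor $M$ of a seminorm.*

**Proof:** The polynomial $t\mapsto B(th)$ is nonnegative and nondecreasing on $[0,1]$. Applying (F1) for $h$ and for $-h$ gives
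$$B(h)\le\sum_k|B_k(h)|\le17^D\min\{B(h),B(-h)\}\le17^DB^{\rm ev}(h),$$
where $B^{\rm ev}(h):=(B(h)+B(-h))/2=\sum_{k\text{ even}}B_k(h)$. This proves the first claim.

The set $\{B^{\rm ev}\le\mu\}$ is a closed convex symmetric neighborhood of $0$. By the displayed inequalities, $\beta_\lambda\le M$ on this set. The set also contains $\{\beta_\lambda\le1/M\}$. Its gauge is the required seminorm. $\square$

The individual functions $|B_k|^{1/k}$ need not be convex. The following lemma requires only that their weighted maximum be close to a norm.

**Lemma 3** *Let $I$ be a compact interval. For $\lambda\in I$ and $h\in\mathcal K$ let*
$$\nu_\lambda(h)=\max_{a\in\mathcal E}c_a(h)\mu^{-a},$$
*where $c_a\ge0$ and $c_a(th)=|t|c_a(h)$ for real $t$. Suppose that each $\nu_\lambda$ is within a factor $M$ of a norm. Then $I$ is a union of at most $qr+1$ compact intervals $J$ with the following property. There are a basis $b_1,\dots,b_r$ of $\mathcal K$ and $\alpha\in\mathcal E^r$ such that the maps $T_\lambda y:=\sum_jy_j\mu^{\alpha_j}b_j$ satisfy*
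$$\Lambda^{-1}\|y\|_\infty\le\nu_\lambda(T_\lambda y)\le\Lambda\|y\|_\infty\qquad(\lambda\in J,\ y\in\mathbb R^r).\tag{6}$$
*Here $\Lambda\ge1$ depends only on $n$ and $D$, and $\log\Lambda\le C^Dn\log n$.*

**Proof:** Fix a determinant on $\mathcal K$. For a basis $\mathbf b=(b_1,\dots,b_r)$ let
$$W_{\mathbf b}(\lambda):=\log|\det\mathbf b|-\sum_j\log\nu_\lambda(b_j),\qquad V:=\sup_{\mathbf b}W_{\mathbf b}.$$
Each $W_{\mathbf b}$ is concave and piecewise affine, with slopes in $\mathcal S:=\{0,1/q,2/q,\dots,r\}$.

Put $H:=2n\log(2Mn)$. By John's theorem, $\nu_\lambda$ is within a factor $M\sqrt r$ of a Euclidean norm. Hadamard's inequality then shows that $V(\lambda)$ is finite, and that $W_{\mathbf b}(\lambda)\ge V(\lambda)-H$ whenever $\mathbf b$ is orthogonal for that norm. Two inner products always have a common orthogonal basis. Hence:

$(*)$ For any two points of $I$ there is a basis with $W_{\mathbf b}\ge V-H$ at both.

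Moreover, $V$ is nondecreasing and $r$-Lipschitz, as a supremum of such functions.

*Step 1: $V$ is close to a function with few affine pieces.* Define
$$\tilde V(\lambda):=\min_{S\in\mathcal S}\Big(S\lambda+\max_{\lambda'\in I}\big(V(\lambda')-S\lambda'\big)\Big)\ge V(\lambda).$$
We claim that $\tilde V\le V+H$. Otherwise there are $\bar\lambda\in I$ and, for each $S\in\mathcal S$, a point $\lambda_S\in I$ with
$$V(\lambda_S)-V(\bar\lambda)>S(\lambda_S-\bar\lambda)+H .$$
No $\lambda_S$ equals $\bar\lambda$. We have $\lambda_S>\bar\lambda$ for $S=0$ and $\lambda_S<\bar\lambda$ for $S=r$. So there are consecutive $S<S'$ in $\mathcal S$ with $\lambda_{S'}<\bar\lambda<\lambda_S$. Apply $(*)$ to $\lambda_{S'}$ and $\lambda_S$. Then
$$W_{\mathbf b}(\lambda_S)-W_{\mathbf b}(\bar\lambda)>S(\lambda_S-\bar\lambda),\qquad W_{\mathbf b}(\bar\lambda)-W_{\mathbf b}(\lambda_{S'})<S'(\bar\lambda-\lambda_{S'}).$$
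By the first inequality, the right derivative of $W_{\mathbf b}$ at $\bar\lambda$ exceeds $S$, so it is at least $S'$. By the second, the left derivative is less than $S'$. This contradicts concavity and proves the claim.

*Step 2: one basis serves on each piece.* The function $\tilde V$ has at most $qr+1$ affine pieces. Let $J$ be one of them, and apply $(*)$ to its endpoints. By concavity,
$$\tilde V-2H\le W_{\mathbf b}\le V\le\tilde V\quad\text{on }J.\tag{7}$$
Let $h=\sum_jz_jb_j$. If $z_j\ne0$, replacing $b_j$ by $h$ adds $\log(|z_j|\nu_\lambda(b_j)/\nu_\lambda(h))$ to $W_{\mathbf b}(\lambda)$. By (7) this increment is at most $2H$. Together with the triangle inequality for the comparable norm, this gives
$$\exp(-2H)\max_j|z_j|\nu_\lambda(b_j)\le\nu_\lambda(h)\le M^2r\max_j|z_j|\nu_\lambda(b_j).\tag{8}$$

*Step 3: one exponent serves for each basis vector.* The function $\phi_j(\lambda):=-\log\nu_\lambda(b_j)$ is concave, with slopes in $\mathcal E$. Its excess over its chord on $J$ is nonnegative, and by (7) these excesses add up to at most $2H$. At distance at least $5qH$ from both ends of $J$, every slope of $\phi_j$ therefore differs from the slope of the chord by at most $2/(5q)$.

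If $J$ is longer than $10qH$, all slopes of $\phi_j$ in this middle part thus equal a single $\alpha_j\in\mathcal E$. For shorter $J$ take $\alpha_j=0$. All slopes lie in $[0,1]$, so in both cases we can rescale $b_j$ to have $|\phi_j(\lambda)-\alpha_j\lambda|\le10qH$ on $J$. Now (8) gives (6) with $\Lambda=\exp(13qH)$. $\square$

We next pass from coarse to fine monomial behavior.

**Lemma 4** *A $K$-monomial interval is a union of at most $qr+1$ compact intervals, each of which is quiet or empty after a length $\Delta$ is removed from both ends. Here*
$$\Delta\le C^D\big(n\log n+\log(K/\rho)\big).$$

**Proof:** Let $w=c\mu^a$ be the approximating monomial curve. By Lemma 2, Lemma 3 applies to
$$\nu_\lambda(h):=\max\{\|h/w\|_\infty,\ \beta_\lambda(h)\}.$$
Let $J=[\lambda_1,\lambda_2]$ be one of the resulting intervals, with maps $T_\lambda$. Set
$$\xi_\lambda(y):=\frac{x^*+T_\lambda y}{w},\qquad F_\lambda(y):=\frac{f(x^*+T_\lambda y)-f^*}\mu,\qquad\Psi_\lambda:=F_\lambda-\sum_i\log\xi_{\lambda,i}.$$
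The minimizer $y_\lambda$ of $\Psi_\lambda$ is given by $x(\mu)=x^*+T_\lambda y_\lambda$, and $\xi_\lambda(y_\lambda)\ge e/K$.

*Step 1: the rescaled problems are bounded.* For $h=x(\mu)-x^*$, Lemma 1 and (5) give $|h|\le(n+1)Kw$ and $B(h)\le n\mu$. Thus $\nu_\lambda(h)\le2nKM$, and
$$\|y_\lambda\|_\infty\le R:=2nKM\Lambda.$$
Now let $\|y\|_\infty\le R$, $\lambda\in J$ and $h=T_\lambda y$, so that $\nu_\lambda(h)\le\Lambda R$. Then
$$|s^{*\top}h|\le\Lambda RK\,s^{*\top}x(\mu)\le nK\Lambda R\mu,\qquad B(h)\le M(\Lambda R)^D\mu .$$
Also $x^*\le(n+1)Kw$. Hence $|F_\lambda(y)|$ and $\|\xi_\lambda(y)\|_\infty$ are at most $G:=2nKM(\Lambda R)^D$.

*Step 2: they are almost constant away from the ends.* Put
$$G':=2^q17^{q(D+1)}G,\qquad\varepsilon:=\frac\rho{300nK},\qquad\Delta:=q\log(8G'/\varepsilon).$$
Then $\Delta\ge q$, and $\Delta$ satisfies the stated bound. Assume that $J^\circ:=[\lambda_1+\Delta,\lambda_2-\Delta]$ is nonempty.

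Fix $y$ with $\|y\|_\infty\le R$, and let $\varphi(\lambda)$ be $F_\lambda(y)$ or a component of $\xi_\lambda(y)$. Since $f$ is a polynomial,
$$\varphi(\lambda)=\sum_{j=-q}^{qD}\gamma_j\mu^{j/q}.$$
If $[\bar\lambda,\bar\lambda+q]\subset J$, then $t^q\varphi$ is a polynomial in $t=(\mu/\bar\mu)^{1/q}$, bounded by $2^qG$ on $[1,2]$. By (F1), $\sum_j|\gamma_j|\bar\mu^{j/q}\le G'$. Use $\bar\lambda=\lambda_1$ for the terms with $j<0$, and $\bar\lambda=\lambda_2-q$ for those with $j>0$. On $J^\circ$ we obtain
$$|\varphi-\gamma_0|\le4G'\exp(-\Delta/q)=\varepsilon/2.$$
So $\varphi$ varies by at most $\varepsilon$ on $J^\circ$.

*Step 3: their minimizers are close.* Let $\lambda,\lambda'\in J^\circ$ and $y\in\{y_\lambda,y_{\lambda'}\}$. One of $\xi_\lambda(y)$ and $\xi_{\lambda'}(y)$ is at least $e/K$. By Step 2 both are positive, and
$$\|\log\xi_\lambda(y)-\log\xi_{\lambda'}(y)\|_\infty\le2K\varepsilon.\tag{9}$$
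Therefore $|\Psi_\lambda(y)-\Psi_{\lambda'}(y)|\le3nK\varepsilon$. Since $\Psi_{\lambda'}(y_{\lambda'})\le\Psi_{\lambda'}(y_\lambda)$, it follows that
$$\Psi_\lambda(y_{\lambda'})-\Psi_\lambda(y_\lambda)\le6nK\varepsilon=\rho/50.$$
Let $z:=\log\xi_\lambda(y_{\lambda'})-\log\xi_\lambda(y_\lambda)$. By (4) at the central point $x(\mu)$, the left-hand side is at least
$$\sum_i(\exp z_i-1-z_i)\ge\tfrac13\sum_i\min\{z_i^2,1\}.$$
Hence $\|z\|\le\sqrt\rho/4$. Combining this with (9),
$$\|\log\xi_{\lambda'}(y_{\lambda'})-\log\xi_\lambda(y_\lambda)\|\le\sqrt\rho/4+2K\varepsilon\sqrt n\le\sqrt\rho/2.$$
As $\xi_\lambda(y_\lambda)=x(\mu)/(c\mu^a)$, the interval $J^\circ$ is quiet. $\square$

It remains to count the coarse intervals.

**Lemma 5** *There is $K\ge1$ with $\log K\le C^Dn\log n$ and $N(K)\le C^Dn^24^n$.*

**Proof:** Let $R_0$ be the diameter of $\Omega$ in $\|\cdot\|_\infty$. On a given compact interval, apply Lemma 3 to $\nu_\lambda(h):=\max\{\|h\|_\infty/R_0,\beta_\lambda(h)\}$. Fix one of the resulting intervals $J$, and let $\ell_1,\dots,\ell_r$ be the coordinate functionals of its basis. For $\lambda\in J$ consider
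$$Z_\lambda:=\{h\in\mathcal K\mid x^*+h\ge0,\ f(x^*+h)\le f^*+\mu\},$$
$$P_\lambda:=\{h\in\mathcal K\mid h\ge-x^*,\ s^*h\le\mu e,\ |\ell_j(h)|\le\mu^{\alpha_j}\text{ for all }j\}.$$
Both sets are convex and contain $0$.

If $h\in Z_\lambda$, then $\nu_\lambda(h)\le M$ by (5) and Lemma 2, so $h/(M\Lambda)\in P_\lambda$. If $h\in P_\lambda$, then $\beta_\lambda(h/(M\Lambda))\le1/M$, so $B(h/(M\Lambda))\le\mu$. By convexity and (5), $h/(2nM\Lambda)\in Z_\lambda$. With $\theta:=2nM\Lambda$ we therefore have
$$\theta^{-1}P_\lambda\subset Z_\lambda\subset\theta P_\lambda.\tag{10}$$

The subspace $\{(h,\ell(h))\mid h\in\mathcal K\}\subset\mathbb R^{n+r}$ has at most $2\cdot2^{n+r}\le4^n$ elementary vectors up to positive scaling. Let $v$ range over their first $n$ coordinates, and put
$$t_v(\lambda):=\max\{t\ge0\mid tv\in P_\lambda\},\qquad Y_i(\lambda):=\max\{x_i^*,\ \max_vv_it_v(\lambda)\}.$$
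Each constraint of $P_\lambda$ bounds a single coordinate of $(h,\ell(h))$ and holds at $0$. So when (F2) is applied to a point of $P_\lambda$, all summands belong to $P_\lambda$. Thus $h_i\le rY_i$ on $P_\lambda$, and (10) gives
$$Y_i/\theta\le X_i(\mu)\le x_i^*+\theta rY_i\le n\theta Y_i.$$
By Lemma 1, $x_i(\mu)$ is within a factor $K:=2n^2\theta$ of $Y_i(\lambda)$. In particular, $Y_i>0$.

Each $t_v$ is either identically zero or a minimum of monomials in $\mu$ with exponents in $\mathcal E$. It therefore has fewer than $|\mathcal E|$ breakpoints. All these breakpoints cut $J$ into at most $4^n|\mathcal E|$ intervals. On each of them, every $Y_i$ is a maximum of monomials with exponents in $\mathcal E$. A further division into at most $n|\mathcal E|$ parts makes all the $Y_i$ monomials. Hence $N(K)\le(qr+1)\,n|\mathcal E|^24^n$. $\square$

### 4.2 The theorems

The first theorem holds for every convex continuously differentiable $f$. It extends the theorem of [3] to arbitrary weights and makes it quantitative. Its estimates are of a familiar kind: (iii) is a form of the quadratic convergence of proximal Newton steps [14], and logarithmic coordinates are used similarly in [10].

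**Theorem 1** *Let $w>0$, $\mu>0$ and $\sigma=\sigma_{LM}(w,\mu)$. Then:*

(i) *$(x_{LM},s_{LM})\in\mathcal G$ and $\sigma=\|d\|_4^2$. The pair is positive if and only if $\|d\|_\infty<1$.*

(ii) *With $u:=\log(x(\mu)/w)$, we have $\sqrt\sigma\le\exp\|u\|_4-1$.*

(iii) *If $\sigma<1$, then $\|\log(x(\mu)/x_{LM})\|\le\sigma/\sqrt{1-\sigma}$.*

(iv) *If $w=\chi$, then $\sigma\le\|\chi\nabla f(\chi)\|^2/\mu^2$. Consequently $x(\mu)-x_{LM}(\chi,\mu)=O(\mu^{-2})$ as $\mu\to\infty$.*

**Proof:** The optimality condition for (2) is $\nabla f(x_{LM})-s_{LM}\perp\mathcal K$, and $x_{LM}s_{LM}=\mu(e-d^2)$. This gives (i).

Apply (4) to the central pair and the L-M pair:
$$0\le(\exp u-e-d)^\top(\exp(-u)-e+d)=\|\cosh u-e\|^2-\|\sinh u-d\|^2.$$
With $U=\|u\|_4$, this yields
$$\|d\|_4\le\|\sinh u\|_4+\|\cosh u-e\|\le\sinh U+\cosh U-1,$$
which is (ii).

For (iii), put $h=x(\mu)/x_{LM}-e$. The same inequality from (4) becomes
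$$\sum_i\frac{h_i^2}{1+h_i}\le\sum_ih_id_i^2\le\sigma\|h\|.$$
The left-hand side is at least $\|h\|^2/(1+\|h\|)$, so $\|h\|\le\sigma/(1-\sigma)$. Now use $\log^2(1+t)\le t^2/(1+t)$.

If $w=\chi$, then $\nabla f(x_{LM})+\mu d/\chi\perp\mathcal K$. Taking the inner product with $\chi d$ and using convexity gives
$$\mu\|d\|^2=-\nabla f(x_{LM})^\top(\chi d)\le-\nabla f(\chi)^\top(\chi d).$$
Together with (i) and (iii), this proves (iv). $\square$

Our main result is the following.

**Theorem 2** *Let $f$ be a polynomial of degree at most $D$ that is convex on $\mathbb R^n$, with $D\ge2$ even, and let $0<\rho\le1/100$. There are parameters $\infty=\mu_0>\mu_1>\dots>\mu_m=0$ and L-M trajectories numbered $0,\dots,m-1$, with exponents in $\mathcal E^n$, such that:*

(i) *on trajectory $k$, $(x_{LM},s_{LM},\mu)\in\mathcal N_2(\rho)$ for all positive $\mu\in[\mu_{k+1},\mu_k)$;*

(ii) *the first trajectory has $w=\chi$, and the primal part of the last one converges to an optimal solution of (1) as $\mu\to0$;*

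(iii) *for every $K\ge1$,*
$$m\le C^Dn^{3/2}\rho^{-1/2}\big(n\log n+\log(K/\rho)\big)\,N(K);$$

(iv) *independently of $A$, $b$ and the coefficients of $f$,*
$$m\le C^Dn^{9/2}4^n\rho^{-1/2}\log(n/\rho).$$

The proof is constructive and is given in the next section.

## 5 A restart scheme

The scheme follows one trajectory until it is about to leave the neighborhood. It then reads the next exponent from the part of the curve already traced. It needs no knowledge of $x^*$ or of the intervals in Section 4.

---

**L-M path following with restarts**

Set $k:=0$, $\mu_0:=\infty$ and $w^0(\mu)\equiv\chi$.

REPEAT

1. Let $\mu_{k+1}$ be the infimum of the $\mu'\in(0,\mu_k)$ such that $\sigma_{LM}(w^k(\mu),\mu)\le\rho$ on $[\mu',\mu_k)$.
2. For positive $\mu\in[\mu_{k+1},\mu_k)$, define $\bar x(\mu):=x_{LM}(w^k(\mu),\mu)$. IF $\mu_{k+1}=0$, STOP.
3. Set $k:=k+1$. Obtain $a^k$ by rounding each component of
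$$D^{-2}\big[\log\bar x\big(\mu_k\exp(D^2)\big)-\log\bar x(\mu_k)\big]$$
to a nearest element of $\mathcal E$.
4. Set $w^k(\mu):=\bar x(\mu_k)\,(\mu/\mu_k)^{a^k}$.

---

**Proof of Theorem 2:** We call the finite values $\lambda_k$, $k\ge1$, *restarts*. The first iteration is well defined by Theorem 1(iv). By Theorem 1(iii), wherever $\bar x$ has been defined,
$$\|\log\bar x(\mu)-\log x(\mu)\|\le\rho/\sqrt{1-\rho}\le0.101\sqrt\rho.\tag{11}$$

*Restarts are separated.* For $k\ge1$ put $u^k(\lambda):=\log(x(\mu)/w^k(\mu))$. By (11), $\|u^k(\lambda_k)\|\le0.101\sqrt\rho$. Since $\log(1+\sqrt\rho)\ge0.95\sqrt\rho$, Theorem 1(ii) gives
$$\|u^k(\lambda)-u^k(\lambda_k)\|\le0.8\sqrt\rho\quad\Longrightarrow\quad\sigma_{LM}(w^k(\mu),\mu)<\rho.\tag{12}$$
So every iteration is well defined. If $\mu_{k+1}>0$, continuity gives $\sigma_{LM}=\rho$ at $\mu_{k+1}$. By (12) and Lemma 1(i),
$$\lambda_k-\lambda_{k+1}\ge0.8\sqrt{\rho/n}.\tag{13}$$
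An interval of length $L$ therefore contains at most $1+1.25L\sqrt{n/\rho}$ restarts.

*Quiet intervals contain few restarts.* Let $J^\circ$ be quiet with exponent $a$, and suppose that $\lambda_k$ and $\lambda_k+D^2$ both belong to it. By (11), each component of the vector rounded in step 3 differs from that of $a$ by at most $0.702\sqrt\rho/D^2<1/D^2$. Distinct elements of $\mathcal E$ are at least $2/D^2$ apart, so $a^k=a$. By (12), no later restart lies in $J^\circ$. Thus $J^\circ$ contains at most $2+1.25D^2\sqrt{n/\rho}$ restarts, whatever its length.

*Counting.* By Lemma 4, a $K$-monomial interval contains at most
$$(qr+1)\Big(4+1.25\,(2\Delta+D^2)\sqrt{n/\rho}\Big)\le C^Dn^{3/2}\rho^{-1/2}\big(n\log n+\log(K/\rho)\big)$$
restarts. Any finite set of restarts lies in a compact interval, so the total number is at most $N(K)$ times this bound. With Lemma 5, this shows that the scheme stops and proves (iii) and (iv). Item (i) follows from step 1 and Theorem 1(i).

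On the last trajectory, (4) gives $f(x_{LM})-f^*\le x_{LM}^\top s_{LM}\le n\mu$. The exponents are rational, so $x_{LM}$ is a semialgebraic function of $\mu$. It is bounded, and therefore has a limit as $\mu\to0$. This limit is optimal, which proves (ii). $\square$

We record two consequences. Whenever $\sigma_{LM}(w,\mu)\le\rho$, Theorem 1(i) and (iii) give
$$\|\log(x(\mu)/w)\|_\infty\le-\log(1-\sqrt\rho)+1.01\rho<\log2.\tag{14}$$

First, suppose that some $m^*$ trajectories with exponents in $\mathcal E^n$ cover $(0,\infty)$ inside $\mathcal N_2(\rho)$, each on an interval. By (14), $N(2)\le m^*$. The scheme therefore uses at most $C^Dn^{5/2}\rho^{-1/2}\log(n/\rho)\,m^*$ trajectories.

Second, apply (14) to the last trajectory and let $\rho\to0$. Its exponent $a$ cannot depend on $\rho$, and the oscillation of $\log(x(\mu)/\mu^a)$ at $\mu=0$ must vanish. Hence, for a convex polynomial objective,
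$$x_i(\mu)=c_i\mu^{a_i}(1+o(1))\quad\text{as }\mu\to0,\qquad c_i>0,\ a_i\in\mathcal E.$$

### 5.1 Application to nearly separable objectives

Bounds in terms of the constraint matrix are known for solving linear programs [6, 15] and separable quadratic programs [5]. The number of L-M trajectories admits a bound of this type in every degree.

**Corollary 1** *In addition to the hypotheses of Theorem 2, suppose that $\nabla^2g\preceq\nabla^2f\preceq\kappa_f\nabla^2g$ on $\mathbb R^n$. Here $\kappa_f\ge1$, and $g(x)=\sum_lg_l(x_l)$ is a separable convex polynomial of degree at most $D$. Then the scheme uses at most*
$$C^Dn^{7/2}\rho^{-1/2}\big(n\log n+\log(\kappa_A\kappa_f/\rho)\big)$$
*trajectories.*

**Proof:** Write $B^l(t):=g_l(x_l^*+t)-g_l(x_l^*)-g_l'(x_l^*)t=\sum_k\gamma_{lk}t^k$. Integrating the Hessian inequalities gives
$$\sum_lB^l(h_l)\le B(h)\le\kappa_f\sum_lB^l(h_l).$$
With division by zero interpreted as $\infty$, set
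$$\tau_l:=\min_{k=2,4,\dots,D}(\mu/|\gamma_{lk}|)^{1/k},\qquad\tau_l^+:=\min\{\tau_l,\mu/s_l^*\},\qquad\tau_l^-:=\min\{\tau_l,x_l^*\}.$$
Let $P_\lambda:=\{h\in\mathcal K\mid-\tau^-\le h\le\tau^+\}$. Lemma 2, applied to each $B^l$, and (5) give (10) with $\theta=2nM\kappa_f$.

Repeat the argument that follows (10), now using the elementary vectors $v$ of $\mathcal K$. If $v_i>0$, then
$$v_it_v=\min_{v_l\ne0}\frac{v_i}{|v_l|}\,\tau_l^{\operatorname{sign}v_l}.$$
Hence $x_i(\mu)$ is within a factor $K=2n^2\theta\kappa_A$ of
$$\max\Big\{x_i^*,\ \max_{v:\,v_i>0}\ \min_{v_l\ne0}\tau_l^{\operatorname{sign}v_l}\Big\}.$$
All these functions are built by maxima and minima from zero and one common list of at most $n|\mathcal E|$ monomials with exponents in $\mathcal E$. Two distinct monomials cross at most once, so $N(K)\le(n|\mathcal E|)^2$. Now apply Theorem 2(iii). $\square$

For separable $f$ and totally unimodular $A$, we have $\kappa_f=\kappa_A=1$. For the subproblem (3), the bound does not depend on the size of the box or on the linear term of the model.

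## 6 Examples

By (14), any trajectory that stays in $\mathcal N_2(\rho)$ on an interval approximates $x(\mu)$ there by a monomial curve, within a factor $2$. This holds for arbitrary real exponents, and it yields three limitations.

**Every exponent in $\mathcal E$ is needed.** Take $\Omega=\{x\ge0\mid x_1+x_2=2\}$ and $f=x_1^k$, with $k=1$ or $k$ even. The central path satisfies $kx_1^k=\mu(1-x_1/x_2)$. Hence $x_1\sim(\mu/k)^{1/k}$ and $x_2\to2$ as $\mu\to0$. The last trajectory of any finite covering must have exponent $(1/k,0)$.

**Smoothness cannot replace the polynomial hypothesis.** On the same set take $f=\varphi(x_1)$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=\exp(-1/t^2)$ for $t\ne0$. This function is convex and $C^\infty$. On the central path, $x_1\varphi'(x_1)=\mu(1-x_1/x_2)$. Thus $x_1\to0$ more slowly than every positive power of $\mu$, and no finite covering exists.

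**Exponential growth in $n$ is necessary.** We use the linear programs of [1]. For $t>1$, minimize $x_1$ over $x\in\mathbb R^{2p}_+$ subject to $x_1\le t^2$, $x_2\le t$ and, for $1\le j<p$,
$$x_{2j+1}\le tx_{2j-1},\qquad x_{2j+1}\le tx_{2j},\qquad x_{2j+2}\le t^{1-2^{-j}}(x_{2j-1}+x_{2j}).$$
With slack variables, this is Problem (1) with $n=5p-1$. By induction,
$$X_1=\min\{\mu,t^2\},\qquad X_2=t,$$
$$X_{2j+1}=t\min\{X_{2j-1},X_{2j}\},\qquad X_{2j+2}=t^{1-2^{-j}}(X_{2j-1}+X_{2j}).$$
Put $\mu=t^\tau$ with $\tau\in[0,2]$, and let $t\to\infty$. By Lemma 1, $\log_t(x_{2j-1}(\mu)/x_{2j}(\mu))$ converges to $\delta_j(\tau)$, where
$$\delta_1=\tau-1,\qquad\delta_{j+1}=2^{-j}-|\delta_j|.$$
The function $\delta_p$ has $2^{p-1}$ affine pieces, with alternating slopes $\pm1$.

Suppose that $m$ trajectories sufficed along a sequence $t\to\infty$. Pass to a subsequence on which their breakpoints in $\tau$ converge. By (14), $\delta_p$ would then have at most $m$ affine pieces. So at least $2^{p-1}$ trajectories are needed for large $t$. For fixed $D$ and $\rho$, the worst-case number of trajectories is therefore $2^{\Theta(n)}$.

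## 7 Concluding remarks

For convex polynomial objectives, the trajectory of [3] is the first member of a finite chain that follows the central path to an optimal solution. The length of the chain is bounded in terms of the dimension, the degree and the radius of the neighborhood alone.

The scheme assumes that the analytic center is known, and that the L-M points and exit parameters are computed exactly. Each L-M point requires a linear system when $f$ is quadratic, and a strongly convex equality-constrained minimization otherwise. We have not bounded the arithmetic cost of these operations or tested the scheme numerically. The best base of the exponential in $n$ remains open, as does the question of whether the dependence on $D$ can be made polynomial.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., (2) 2018, 140–178.

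[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, L.A. Végh, *Interior point methods are not worse than Simplex*, SIAM J. Comput., 2025; arXiv:2206.08810.

[3] R. Behling, C. Gonzaga, G. Haeser, *Primal-dual relationship between Levenberg-Marquardt and central trajectories for linearly constrained convex optimization*, J. Optim. Theory Appl., (162) 2014, 705–717.

[4] J. Bruna, A. Nagel, S. Wainger, *Convex hypersurfaces and Fourier transforms*, Ann. of Math., (127) 1988, 333–365.

[5] B. Cui, H. Li, X. Miao, *Extending Tardos's theorem to separable convex quadratic programming*, arXiv:2610.07465, 2026.

[6] D. Dadush, S. Huiberts, B. Natura, L.A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, arXiv:1912.06252.

[7] D. Dadush, H. Ma, B. Natura, L.A. Végh, *Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following*, manuscript, homepages.cwi.nl/~dadush/papers/trust-region.pdf.

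[8] J.C. Gilbert, C.C. Gonzaga, E. Karas, *Examples of ill-behaved central paths in convex optimization*, Math. Program., (103) 2005, 63–94.

[9] Y. Nesterov, *Implementable tensor methods in unconstrained convex optimization*, Math. Program., (186) 2021, 157–183.

[10] F. Permenter, *Log-domain interior-point methods for convex quadratic programming*, arXiv:2212.02294.

[11] R.T. Rockafellar, *The elementary vectors of a subspace of $\mathbb R^N$*, in Combinatorial Mathematics and its Applications, University of North Carolina Press, 1969, 104–127.

[12] H. Schulz, *Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms*, Indiana Univ. Math. J., (40) 1991, 1267–1275.

[13] J. Stoer, M. Wechs, *On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems*, Numer. Math., (81) 1999, 631–645.

[14] Q. Tran-Dinh, A. Kyrillidis, V. Cevher, *An inexact proximal path-following algorithm for constrained convex minimization*, SIAM J. Optim., (24) 2014, 1718–1745.

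[15] S.A. Vavasis, Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., (74) 1996, 79–120.
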